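\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1:}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\mc}{\mathcal}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}
\title{Strong Converse Prefactor with Quantum Feedback for Regular Classical and Controlled Pauli Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Yao determined the strong converse exponent of entanglement-assisted communication and concluded that quantum feedback leaves it unchanged. We show that this conclusion does not extend to the polynomial factor in front of the exponential. We consider classical channels and classically controlled Pauli channels that satisfy a regularity condition at the R\'enyi order $\alpha>1$ corresponding to the rate. With entanglement alone, the prefactor of the optimal success probability has order $n^{-1/(2\alpha)}$. We prove that with quantum feedback it is $n^{-\kappa+o(1)}$, where $\kappa$ is an explicit function of $\alpha$ and three variances. For almost every pair of a classical channel and an order, the condition holds and $\kappa<1/(2\alpha)$. Feeding back the channel outputs then beats unlimited entanglement by a power of the blocklength. For every asymmetric binary channel of positive capacity, $\kappa=0$ at all sufficiently large orders. At the corresponding rates, the feedback converse of Cooney, Mosonyi and Wilde cannot be improved by any power of $n$.
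\end{abstract}

\section{Introduction}

When a channel is used $n$ times at a rate $R$ above its entanglement-assisted capacity~\cite{BSST02}, the probability of correct decoding decays exponentially. Li and Yao~\cite{LiYao} proved that the best exponent is
\begin{equation}\label{eq:sc}
sc(\mc N,R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(R-I_\alpha^*(\mc N)\big),
\end{equation}
where $I^*_\alpha(\mc N)$ is the sandwiched R\'enyi information of the channel. Their codes match the converse of Gupta and Wilde~\cite{GW}, and a different proof was later given by Oufkir and Berta~\cite{OB}. Cooney, Mosonyi and Wilde~\cite{CMW} had shown that the success probability is at most $e^{-n\,sc(\mc N,R)}$ even with quantum feedback. Li and Yao therefore concluded that feedback does not change the exponent. For classical channels the exponent is due to Arimoto~\cite{Arimoto} and Dueck and K\"orner~\cite{DK}, and its insensitivity to feedback to Augustin~\cite{Augustin} and Csisz\'ar and K\"orner~\cite{CK}.

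An equality of exponents says nothing about subexponential factors, and one may ask how far it can be sharpened. Without feedback, Cheng and Nakibo\u{g}lu~\cite{CN} proved a converse with prefactor $n^{-1/(2\alpha)}$ for classical constant composition codes, where $\alpha$ is the optimal order. The available evidence suggests that feedback rarely matters. Wagner, Shende and Altu\u{g}~\cite{WSA} showed that it improves the second-order rate of a classical channel only in the exceptional case where capacity-achieving inputs have different dispersions. Wilde~\cite{Wilde} showed that classical feedback changes the success probability of the erasure channel by at most a constant factor.

In this paper we show that, above capacity, a polynomial gain from feedback is the rule for classical channels, and we compute it. Under a regularity condition (Definition~\ref{def:regular}), the optimal success probability with quantum feedback is $n^{-\kappa+o(1)}e^{-n\,sc}$, where
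\begin{equation}\label{eq:kappa}
\kappa=\inf_{\mu\ge w}\ \frac{\eta^2+(\mu-\gamma)^2}{2\big(\eta^2+\alpha\mu^2+\frac{\alpha}{\alpha-1}\gamma^2\big)}.
\end{equation}
Here $\gamma$, $\eta$ and $w$ are the standard deviations of three components of a tilted information density. For almost every channel and order, the condition holds and $\kappa<1/(2\alpha)$. In contrast with the no-feedback power, $\kappa$ is not determined by the slope of the exponent, and it can vanish on an interval of rates. The result carries over to classically controlled Pauli channels and to the transmission of quantum information.

The mechanism is as follows. The success probability is dominated by sequences whose accumulated information density ends near $nR$. The letters used by a capacity-achieving input all give the ordinary information density the same drift. After tilting, the drifts generally differ, so a sender with feedback can steer. Steering is costly when it changes the law of the output. However, inputs belonging to different messages can be biased in opposite directions, and these biases cancel in the output law. Eq.~\eqref{eq:kappa} describes the best combination of hidden and visible steering.

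The idea of hiding a linear control behind a Gaussian filter is taken from the insider trading models of Kyle~\cite{Kyle} and Back and Pedersen~\cite{BP}. It is also akin to Schalkwijk--Kailath coding~\cite{SK}. It differs from the control of variances used in~\cite{WSA} and in the localization of martingales~\cite{GPZ}. The one-shot reductions we use are versions of the meta-converse~\cite{PV,Matthews} and of its rounding by random coding~\cite{BF}. Our two main steps come after these reductions. For the converse, we construct two martingales, under two different measures, whose weighted geometric mean is large on every sequence that matters. For achievability, we construct a discrete strategy whose hidden state stays Gaussian accurately enough to survive a polynomial change of measure.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:results} states the results. The converse is proved in Section~\ref{sec:converse} and achievability in Section~\ref{sec:ach}. Section~\ref{sec:discussion} discusses what remains open, and the Appendix proves the statement about almost all channels.

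\section{Preliminaries}\label{sec:pre}

\subsection{Notation and basic properties}

Logarithms are natural, and all alphabets and quantum systems are finite. For $\alpha>1$ we write
\[
\beta=\frac1\alpha,\qquad \theta=1-\beta,\qquad \alpha'=\frac1\theta .
\]
For blocklength $n$ we put $L=\log n$ and $t_*=\lceil e^{\sqrt L}\rceil$. Thus $t_*=n^{o(1)}$, and $t_*$ grows faster than every power of $L$. The symbol $\tO$ hides fixed powers of $L$. A quantity is \emph{negligible} if it is $O(e^{-cL^2})$ for some $c>0$. Implied constants may depend on the channel and on fixed parameters, but not on $n$ or the code.

We use two standard inequalities. The Azuma--Hoeffding inequality says that a martingale starting at zero, with increments bounded by $b_k$, exceeds $s$ in absolute value at a given time with probability at most $2\exp(-s^2/2\sum b_k^2)$. The Berry--Esseen theorem says that, for a sum of independent uniformly bounded variables with variance $s^2$, the probability of any interval is within $O(1/s)$ of its Gaussian approximation.

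\subsection{The tilted channel}

Let $W$ be a channel from $\mc X$ to $\mc Y$ with rows $W_x$, in which every output can occur. Its R\'enyi capacity is
\begin{equation}\label{eq:radius}
C_\alpha=\min_\sigma\max_xD_\alpha(W_x\|\sigma),\qquad
D_\alpha(W_x\|\sigma)=\frac{1}{\alpha-1}\log\sum_yW_x(y)^\alpha\sigma(y)^{1-\alpha}.
\end{equation}
The minimizer is unique and strictly positive, and from now on $\sigma$ denotes it. Let $\mc X_*$ be the set of letters with $D_\alpha(W_x\|\sigma)=C_\alpha$. Define
\[
\tau_x(y)=W_x(y)^\alpha\sigma(y)^{1-\alpha}e^{-(\alpha-1)D_\alpha(W_x\|\sigma)},\qquad
i(x,y)=\log\frac{\tau_x(y)}{\sigma(y)},\qquad r_x=\sum_y\tau_x(y)i(x,y).
\]
Pairs with $W_x(y)=0$ are omitted throughout, so $i$ is bounded. The necessary and sufficient optimality condition for the convex problem~\eqref{eq:radius} is that
\begin{equation}\label{eq:kkt}
\sum_xp(x)\tau_x=\sigma
\end{equation}
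for some distribution $p$ on $\mc X_*$; see~\cite{Csiszar} for background.

\begin{definition}\label{def:regular}
The channel $W$ is \emph{regular at $\alpha$} if the following hold.
\begin{enumerate}[(R1)]
\item The vectors $\tau_x$, $x\in\mc X_*$, are linearly independent.
\item The distribution $p$ in Eq.~\eqref{eq:kkt} is positive on $\mc X_*$.
\item Under $p(x)\tau_x(y)$, the variable $i(X,Y)$ is not a function of $Y$.
\end{enumerate}
\end{definition}

The last condition is the usual nonsingularity assumption~\cite{AW}. For a regular channel, $\EE$ without a subscript denotes expectation under $p(x)\tau_x(y)$. The rate corresponding to $\alpha$ is $R_\alpha=\EE\, i$. Since the rows of $W$ are normalized,
\begin{equation}\label{eq:norm}
\sum_y\tau_x(y)e^{-\theta i(x,y)}=e^{-\theta C_\alpha}\qquad(x\in\mc X_*).
\end{equation}
Jensen's inequality gives $R_\alpha>C_\alpha$, so this rate is above capacity.

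\subsection{Three components of the information density}

Let $W$ be regular at $\alpha$ and let $R=R_\alpha$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\sigma)$. Let $\mc U$ be the span of the mean-zero functions $\tau_x/\sigma-1$, $x\in\mc X_*$. By (R1) the equations
\begin{equation}\label{eq:g}
\sum_y\tau_x(y)g(y)=r_x-R\qquad(x\in\mc X_*)
\end{equation}
have a solution, and by Eq.~\eqref{eq:kkt} every solution has mean zero. Projecting onto $\mc U$ gives the unique solution $g\in\mc U$. Put $\bar\imath(y)=\EE[i\,|\,Y=y]-R$, and let $h$ be the component of $\bar\imath$ orthogonal to $\mc U$. Define $\nu$ and three nonnegative numbers $\gamma,\eta,w$ by
\begin{equation}\label{eq:dec}
i(x,y)-R=g(y)+h(y)+\nu(x,y),\qquad \gamma^2=\EE g^2,\quad\eta^2=\EE h^2,\quad w^2=\EE\nu^2 .
\end{equation}
The definitions give
\begin{equation}\label{eq:orth}
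\sum_y\tau_x(y)h(y)=\sum_y\tau_x(y)\nu(x,y)=0\quad(x\in\mc X_*),\qquad \EE[gh]=\EE[\nu h]=0 .
\end{equation}
So $g$ is the only component whose drift depends on the input letter, and $\nu$ is the only one that cannot be read from the output. By (R3), both $w$ and $v:=\EE\operatorname{Var}(i\,|\,Y)$ are positive. We have $\gamma=0$ exactly when $r_x$ is constant on $\mc X_*$.

Finally, set
\[
\Gamma(\mu)=\eta^2+\alpha\mu^2+\alpha'\gamma^2,\qquad\kappa(\mu)=\frac{\eta^2+(\mu-\gamma)^2}{2\Gamma(\mu)},
\]
so that Eq.~\eqref{eq:kappa} reads $\kappa=\inf_{\mu\ge w}\kappa(\mu)$. Differentiation gives
\[
\Gamma(\mu)^2\kappa'(\mu)=\big((\alpha-1)\mu+\gamma\big)\big(\alpha'\gamma(\mu-\gamma)-\eta^2\big),
\]
and $\kappa(\mu)\to1/(2\alpha)$ as $\mu\to\infty$. Hence $\kappa=1/(2\alpha)$ if $\gamma=0$, whereas
\begin{equation}\label{eq:mu}
\kappa=\kappa\big(\max\{w,\ \gamma+\theta\eta^2/\gamma\}\big)<\frac1{2\alpha}\qquad\text{if }\gamma>0 .
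\end{equation}

\section{Problems and Results}\label{sec:results}

\subsection{Communication with entanglement and feedback}

In a quantum-feedback-assisted code, Alice and Bob begin with an arbitrary shared state, independent of a uniformly distributed message. Before each channel use, Alice applies a message-dependent operation to her systems and produces the input. After each use, Bob applies an operation to his systems and returns a quantum system of any dimension to Alice. At the end he measures to guess the message. An entanglement-assisted code is one in which nothing is returned.

Fix a rate $R$ and message sizes with $e^{nR}\le M_n\le4e^{nR}$. Let $P_n$ and $P_n^{\leftarrow}$ be the suprema of the average success probability over entanglement-assisted and quantum-feedback-assisted codes, respectively. A classical channel $W$ is identified with the quantum channel $\rho\mapsto\sum_{x,y}W_x(y)\bra x\rho\ket x\,\ket y\!\bra y$. We abbreviate
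\[
E=\theta(R-C_\alpha).
\]

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $W$ be regular at $\alpha>1$, and let $R=R_\alpha$. With $\kappa$ as in Eq.~\eqref{eq:kappa},
\begin{align}
P_n&=\Theta\big(n^{-1/(2\alpha)}\big)\,e^{-nE},\label{eq:nofb}\\
P_n^{\leftarrow}&=n^{-\kappa+o(1)}\,e^{-nE}.\label{eq:fb}
\end{align}
Both lower bounds are attained without entanglement, and the second uses only feedback of the channel outputs.
\end{theorem}

In particular $E$ is the exponent~\eqref{eq:sc}. Our contribution is Eq.~\eqref{eq:fb}. The order in Eq.~\eqref{eq:nofb} is the one found in~\cite{CN} for constant composition codes. We include its short proof because the comparison needs it for arbitrary entanglement-assisted codes.

If $|\mc X_*|=|\mc Y|$, then $\eta=0$ and the formula becomes
\begin{equation}\label{eq:square}
\kappa=\frac{(w-\gamma)_+^2}{2(\alpha w^2+\alpha'\gamma^2)} .
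\end{equation}
For example, take the Z-channel $W_0=(1,0)$, $W_1=(\frac12,\frac12)$ and $\alpha=2$. Then $\sigma=(\frac34,\frac14)$, $\tau_1=(\frac14,\frac34)$ and $p=(\frac23,\frac13)$. This gives $w=\frac13\log4$ and $\gamma=\frac1{\sqrt3}\log\frac{3\sqrt3}4$. Feedback lowers the power from $1/4$ to $\kappa\approx0.102$.

\subsection{Implication to the benefit of feedback}

\begin{corollary}\label{cor:generic}
In Theorem~\ref{thm:main}, the ratio $P_n^{\leftarrow}/P_n$ grows as a positive power of $n$ if and only if $r_x$ is not constant on $\mc X_*$. For fixed alphabets of size at least two, both regularity and this growth hold for Lebesgue-almost every pair $(W,\alpha)$.
\end{corollary}

This follows from Eq.~\eqref{eq:mu} and Lemma~\ref{lem:generic} in the Appendix. Feedback can even remove the whole power.

\begin{corollary}\label{cor:binary}
Let $\mc X=\mc Y=\{0,1\}$, with $W_0(0)+W_1(1)>1$ and $W_0(0)\ne W_1(1)$. Then $W$ is regular at every $\alpha>1$. For all sufficiently large $\alpha$, we have $P_n^{\leftarrow}=n^{-o(1)}e^{-nE}$ at rate $R_\alpha$.
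\end{corollary}

\begin{pf}
If $p$ were concentrated on one letter $x$, then $\tau_x=\sigma$, so $W_x=\sigma$ and $C_\alpha=0$. This is impossible, since the rows differ. Thus both letters lie in $\mc X_*$ and (R2) holds. For $x\ne y$ we then have
\[
\tau_x(y)/\tau_y(y)=(W_x(y)/W_y(y))^\alpha<1,
\]
and at least one of these two ratios is positive. This gives (R1) and (R3).

As $\alpha\to\infty$, the matrix $\tau$ tends to the identity. Its definition then gives $\sigma(0)/\sigma(1)\to W_0(0)/W_1(1)\neq1$. By Eq.~\eqref{eq:g}, $g(y)+R+\log\sigma(y)\to0$, so $\gamma$ has a positive limit. Also $\nu(x,y)=\log\tau_x(y)+o(1)$, so $w\to0$. Now apply Eq.~\eqref{eq:square}.
\end{pf}

A whole interval of rates can correspond to a single order, in which case (R1) fails. In the interior of such an interval the answer is simpler.

\begin{proposition}\label{prop:segment}
Let $W$ be any classical channel and let $\alpha>1$. Suppose that two distributions $p_-,p_+$ on $\mc X_*$ satisfy Eq.~\eqref{eq:kkt}, and that $\sum_xp_-(x)r_x<R<\sum_xp_+(x)r_x$. Then $P_n^{\leftarrow}=\Theta(e^{-nE})$.
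\end{proposition}

\subsection{Implication to quantum channels and quantum information transmission}

Let $U_b$, $b\in\mathbb Z_d^2$, be the Heisenberg--Weyl operators. A \emph{controlled Pauli channel} has the form
\[
\mc N(\rho_{XA})=\sum_{x,y,b}J(y,b|x)\,\ket y\!\bra y\otimes U_b\bra x\rho_{XA}\ket xU_b^\dagger,
\]
where $J$ is a conditional distribution. Its associated classical channel is $W_{(x,a)}(y,a+b)=J(y,b|x)$.

\begin{corollary}\label{cor:quantum}
If the associated channel is regular at $\alpha$, then Eqs.~\eqref{eq:nofb} and~\eqref{eq:fb} hold for $\mc N$ at rate $R=R_\alpha$. They also hold for the optimal squared entanglement fidelity of transmitting a quantum system of dimension $\lceil e^{nR/2}\rceil$, with entanglement and with quantum feedback, respectively.
\end{corollary}

\begin{pf}
As in~\cite{BSST99}, dense coding turns one use of $\mc N$ into one use of $W$. Conversely, Alice can measure $X$ and teleport $A$, sending $x$ and the Bell outcome through $W$. This produces $\mc N$. Both conversions use only shared entanglement, so the two channels have the same $P_n$ and $P_n^{\leftarrow}$.

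The second statement uses the observation of Leung and Matthews~\cite{LM}. Dense coding through a quantum code of dimension $k$ gives a code with $k^2$ messages whose success probability is the squared entanglement fidelity. Teleportation gives the reverse conversion. Both act outside the code, so they also apply to codes with feedback.
\end{pf}

For instance, tensor a regular classical channel having $\gamma>0$ with a nonconstant depolarizing channel. The tilted channel is the product of the original one with an invertible symmetric matrix, and all $r_x$ shift by the same constant. Regularity and the polynomial gain therefore persist.

\section{An Upper Bound via a Pathwise Inequality}\label{sec:converse}

For a pair of sequences $(x^n,y^n)$, write
\[
S_k=\sum_{j\le k}\big(i(x_j,y_j)-R\big),\qquad\Delta=\sum_{j\le n}\big(C_\alpha-D_\alpha(W_{x_j}\|\sigma)\big)\ge0 .
\]
The definition of $\tau$ gives
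\begin{equation}\label{eq:tilt}
e^{nE}W^n(y^n|x^n)=e^{-\theta\Delta-\theta S_n}\tau^n(y^n|x^n)=e^{-\theta\Delta+\beta S_n}e^{nR}\sigma^n(y^n).
\end{equation}
We first remove the quantum operations from the problem. This step holds for every $W$, $\alpha$ and $R$.

\begin{lemma}\label{lem:meta}
For a quantum-feedback-assisted code with success probability $P_s$, there are a measure $\Omega$ of total mass $e^{nE}P_s$ and probability distributions $\PP_1,\PP_2$ on $\mc X^n\times\mc Y^n$ such that, on the support of $\Omega$,
\begin{equation}\label{eq:omega}
\Omega\le e^{-\theta\Delta}\min\big\{e^{-\theta S_n}\PP_1,\ e^{\beta S_n}\PP_2\big\}\le e^{-\theta\Delta}\,\PP_1^\beta\,\PP_2^\theta .
\end{equation}
Under $\PP_1$, the law of $Y_k$ given $(X^k,Y^{k-1})$ is $\tau_{X_k}$. Under $\PP_2$, the law of $Y^n$ is $\sigma^n$. For a code without feedback, $\PP_1(y^n|x^n)=\tau^n(y^n|x^n)$.
\end{lemma}

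\begin{pf}
Fix $y^n$. Run the code with the $k$th channel use replaced by a device that measures the input in the standard basis and delivers $\ket{y_k}$. Let $\pi(x^n\|y^n)$ be the probability of the outcomes $x^n$. Let $\pi_s(x^n\|y^n)\le\pi(x^n\|y^n)$ be the probability of these outcomes together with correct decoding. By linearity, $P_s=\sum\pi_sW^n$.

The law of $x^k$ depends only on $y^{k-1}$, so $\pi=\prod_k\pi(x_k|x^{k-1},y^{k-1})$. Without feedback, $\pi$ does not depend on $y^n$ at all. Nothing passes from Alice to Bob in this experiment, and hence $\sum_{x^n}\pi_s=1/M_n$ for every $y^n$. Take
\[
\Omega=e^{nE}\pi_sW^n,\qquad\PP_1=\pi\tau^n,\qquad\PP_2=M_n\pi_s\sigma^n,
\]
and use Eq.~\eqref{eq:tilt}.
\end{pf}

By H\"older's inequality, $\Omega(\mc A)\le\PP_1(\mc A)^\beta\PP_2(\mc A)^\theta$ for every event $\mc A$. This recovers $P_s\le e^{-nE}$. It also lets us discard any event that is negligible under \emph{either} distribution. In the rest of this section, $W$ is regular and $R=R_\alpha$.

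\begin{lemma}\label{lem:typical}
The following hold outside a set of negligible $\Omega$-measure. First, $|S_n|\le L^2$, and only $O(L^2)$ of the letters $x_k$ lie outside $\mc X_*$. Second, on every interval $I$, each pair $(x,y)$ occurs
\begin{equation}\label{eq:types}
N_I(x,y)=|I|\,p(x)\tau_x(y)+\tO\big(\sqrt{|I|}\big)
\end{equation}
times.
\end{lemma}

\begin{pf}
By Eq.~\eqref{eq:omega}, the events $|S_n|>L^2$ and $\Delta>L^2$ have negligible measure. This proves the first assertion. Apply the Azuma--Hoeffding inequality under $\PP_1$ and under $\PP_2$, with a union bound over intervals. We may then assume that
\[
|N_I(x,y)-N_I(x)\tau_x(y)|\le L\sqrt{|I|},\qquad\big|N_I(y)-|I|\sigma(y)\big|\le L\sqrt{|I|}.
\]
Together with Eq.~\eqref{eq:kkt}, these give $\sum_{x\in\mc X_*}(N_I(x)-|I|p(x))\tau_x=\tO(\sqrt{|I|})$. By (R1), each coefficient is $\tO(\sqrt{|I|})$.
\end{pf}

\begin{pf}[Proof of the upper bound in Eq.~\eqref{eq:nofb}]
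Some $x\in\mc X_*$ gives $i(x,\cdot)$ positive variance under $\tau_x$. Otherwise Eq.~\eqref{eq:norm} would force $i=C_\alpha$ on $\mc X_*$, contrary to (R3). In the sequences kept by Lemma~\ref{lem:typical}, this letter occurs a linear number of times. Given such an $x^n$, the Berry--Esseen theorem bounds the $\PP_1$-probability of $S_n\in[j,j+1)$ by $O(n^{-1/2})$. By Eq.~\eqref{eq:omega}, the mass of $\Omega$ is therefore at most a negligible term plus
\[
O(1)\sum_{j\in\mathbb Z}\min\{e^{-\theta j}n^{-1/2},e^{\beta j}\}=O(n^{-\beta/2}).
\]
\end{pf}

With feedback, $S_n$ can be concentrated under $\PP_1$, so this argument fails. The next proposition uses both distributions at once.

\begin{proposition}\label{prop:cert}
Let $m$ be a function on $\mc Y$ with $\EE m=0$, let $\varrho\ge1$, and put $d(x,y)=(i(x,y)-R,m(y))$. Let $\phi$ be a quadratic form in $z=(S,V)\in\mathbb R^2$. Let $a(z;x,y)$ be linear in $z$, with mean zero under each $\tau_x$, $x\in\mc X_*$. Let $b(V;y)$ be linear in $V$, with mean zero under $\sigma$. Suppose that, for all $z$,
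\begin{enumerate}[(i)]
\item $\nabla\phi(z)\cdot d=\beta a+\theta b$;
\item $\phi(z)-\varrho V\partial_V\phi(z)\ge\frac12(\beta\,\EE a^2+\theta\,\EE b^2)$;
\item $\phi(z)\le KS^2$ for a constant $K$.
\end{enumerate}
Then $P_n^{\leftarrow}\le n^{-\EE\phi(d)+o(1)}e^{-nE}$.
\end{proposition}

\begin{pf}
Put $t_k=n-k+t_*$, and define a linear filter of the output by
\[
V_0=0,\qquad V_k=(1-\varrho/t_k)V_{k-1}+m(y_k).
\]
Since $\varrho\ge1$, the coefficient of $m(y_j)$ in $V_k$ lies in $[0,t_k/t_j]$ for large $n$. The squares of these coefficients sum to $O(t_k)$. Thus $|V_k|\le L\sqrt{t_k}$ for all $k$, except with negligible $\PP_2$-probability. Let $\mc T$ be the set of sequences satisfying this bound and the conclusions of Lemma~\ref{lem:typical}. Applying Eq.~\eqref{eq:types} to the interval $(k,n]$ shows that $z_k=(S_k,V_k)=\tO(\sqrt{t_k})$ on $\mc T$.

Write $a_k=a(z_{k-1};x_k,y_k)$, $b_k=b(V_{k-1};y_k)$ and $d_k=d(x_k,y_k)$. Define
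\[
Z_1=\prod_{k=1}^n(1-a_k/t_k),\qquad Z_2=\prod_{k=1}^n(1-b_k/t_k),
\]
with the following convention. A factor of $Z_1$ is replaced by $1$ if $x_k\notin\mc X_*$ or $|z_{k-1}|>t_k^{2/3}$. A factor of $Z_2$ is replaced by $1$ if $|V_{k-1}|>t_k^{2/3}$. For large $n$ all factors are positive, and the martingale property gives $\EE_{\PP_1}Z_1=\EE_{\PP_2}Z_2=1$. On $\mc T$, only $O(L^2)$ factors are replaced, which changes the logarithms by $o(1)$.

On $\mc T$ we have the expansions
\begin{align*}
\frac{\phi(z_k)}{t_k}-\frac{\phi(z_{k-1})}{t_{k-1}}
&=\frac{\nabla\phi(z_{k-1})\cdot d_k+\phi(d_k)}{t_k}+\frac{(\phi-\varrho V\partial_V\phi)(z_{k-1})}{t_k^2}+\tO(t_k^{-3/2}),\\
\beta\log\Big(1-\frac{a_k}{t_k}\Big)+\theta\log\Big(1-\frac{b_k}{t_k}\Big)
&=-\frac{\beta a_k+\theta b_k}{t_k}-\frac{\beta a_k^2+\theta b_k^2}{2t_k^2}+\tO(t_k^{-3/2}).
\end{align*}
Add them and sum over $k$. The first-order terms cancel by (i), leaving
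\begin{equation}\label{eq:path}
\beta\log Z_1+\theta\log Z_2+\frac{\phi(z_n)}{t_*}
=\sum_k\bigg[\frac{\phi(d_k)}{t_k}+\frac{(\phi-\varrho V\partial_V\phi)(z_{k-1})-\frac12(\beta a_k^2+\theta b_k^2)}{t_k^2}\bigg]+o(1).
\end{equation}

The dependence of the $k$th summand on $(x_k,y_k)$ is through finitely many terms $\omega_kF(x_k,y_k)$. Here $F$ is a fixed function, $\omega_k=\tO(1/t_k)$ and $\omega_{k+1}-\omega_k=\tO(t_k^{-3/2})$. Split $\{1,\dots,n\}$ into intervals with lengths between $l=\lceil t_*^{1/4}\rceil$ and $2l$. Freeze $\omega_k$ on each interval and use Eq.~\eqref{eq:types}. This gives
\[
\sum_k\omega_k\big(F(x_k,y_k)-\EE F\big)=\tO\Big(l^{-1/2}\sum_kt_k^{-1}+l\sum_kt_k^{-3/2}\Big)=o(1).
\]
So in Eq.~\eqref{eq:path} we may replace $\phi(d_k)$, $a_k^2$ and $b_k^2$ by their expectations at fixed $z_{k-1}$.

The second fraction in Eq.~\eqref{eq:path} is then nonnegative by (ii). By (iii), $\phi(z_n)/t_*\le o(1)$. Since $\sum_k1/t_k=(1+o(1))L$, we conclude that
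\[
Z_1^\beta Z_2^\theta\ge n^{\EE\phi(d)-o(1)}\quad\text{everywhere on }\mc T .
\]
Eq.~\eqref{eq:omega} and H\"older's inequality now yield
\[
\Omega(\mc T)\le n^{-\EE\phi(d)+o(1)}\sum(Z_1\PP_1)^\beta(Z_2\PP_2)^\theta\le n^{-\EE\phi(d)+o(1)} .
\]
The complement of $\mc T$ has negligible measure.
\end{pf}

\begin{pf}[Proof of the upper bound in Eq.~\eqref{eq:fb}]
If $\gamma=0$, take $m=0$, $b=0$, $\varrho=1$ and
\[
\phi=\frac{\beta S^2}{2(w^2+\eta^2)},\qquad a=\frac{S(\nu+h)}{w^2+\eta^2}.
\]
Conditions (i)--(iii) hold, and $\EE\phi(d)=\beta/2=\kappa$.

Now let $\gamma>0$, $\mu=\max\{w,\gamma+\theta\eta^2/\gamma\}$ and $\Gamma=\Gamma(\mu)$. If $\mu=\gamma$, then $\kappa=0$ and the bound $P_n^{\leftarrow}\le e^{-nE}$ suffices. Otherwise put
\[
\lambda=1-\frac\gamma\mu\in(0,1),\qquad\zeta=\alpha'\gamma(\mu-\gamma)-\eta^2\ge0,\qquad\varepsilon=\frac{\lambda(\mu^2-w^2)}{\lambda^2w^2+\eta^2}\ge0 .
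\]
Either $\mu=w$ and $\varepsilon=0$, or $\zeta=0$. With the abbreviations $T=S-V$ and $U=V+\lambda T$, choose
\begin{gather*}
m=\Big(1-\frac\mu\gamma\Big)g+h,\qquad\varrho=\frac{\mu(\alpha\mu+\alpha'\gamma)}{\Gamma}=1+\frac\zeta\Gamma,\qquad
\phi=\frac{V^2+2VT+\lambda T^2+\varepsilon U^2}{2\Gamma},\\
a=\frac\alpha\Gamma\big[(\beta V+T+\varepsilon U)h+(1+\varepsilon\lambda)U\nu\big],\qquad b=\frac V\Gamma(\alpha'g+h).
\end{gather*}
The required means vanish by Eq.~\eqref{eq:orth}.

\emph{Condition (i) and the value of $\EE\phi(d)$.} At the point $d$, the linear forms $V,T,U$ take the values $m$, $\nu+(\mu/\gamma)g$ and $h+\lambda\nu$. Therefore
\[
\Gamma\,\nabla\phi(z)\cdot d=Vg+(V+T+\varepsilon U)h+(1+\varepsilon\lambda)U\nu,
\]
which is (i). Putting $z=d$ in this identity and using Eq.~\eqref{eq:orth}, we get
\[
2\Gamma\,\EE\phi(d)=\gamma(\gamma-\mu)+\eta^2+\lambda w^2+\varepsilon(\eta^2+\lambda^2w^2)=\eta^2+(\mu-\gamma)^2 .
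\]
Hence $\EE\phi(d)=\kappa$.

\emph{Condition (ii).} Let $A=\eta^2+\alpha\mu\gamma+\alpha'\gamma^2$. Then $\Gamma=A+\alpha\mu^2\lambda$ and $\lambda A-\alpha\eta^2=(\alpha-\lambda)\zeta$. At fixed $S$ we have $\Gamma\partial_V\phi=(\gamma/\mu)(T+\varepsilon U)$. After multiplication by $2\Gamma^2$, the left and right sides of (ii) are, respectively,
\begin{gather*}
\Gamma(V^2+2VT+\lambda T^2+\varepsilon U^2)-2(A-\eta^2)V(T+\varepsilon U),\\
(\eta^2+\alpha'\gamma^2)V^2+2\eta^2V(T+\varepsilon U)+\alpha\eta^2(T+\varepsilon U)^2+\alpha w^2(1+\varepsilon\lambda)^2U^2 .
\end{gather*}
Their difference is
\[
(\alpha-\lambda)\zeta T^2+\big[\alpha\mu^2-\alpha w^2(1+\varepsilon\lambda)^2+\varepsilon\Gamma-\alpha\eta^2\varepsilon^2\big]U^2-2\varepsilon U(AV+\alpha\eta^2T).
\]
If $\mu=w$, this equals $(\alpha-\lambda)\zeta T^2\ge0$. If $\zeta=0$, then $A=\alpha\eta^2/\lambda$ and $AV+\alpha\eta^2T=AU$, so it equals
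\[
\alpha(1+\varepsilon\lambda)\Big[\mu^2-w^2-\frac\varepsilon\lambda(\lambda^2w^2+\eta^2)\Big]U^2=0 .
\]

\emph{Condition (iii).} On the line $S=0$,
\[
2\Gamma\phi=-(1-\lambda)\big(1-\varepsilon(1-\lambda)\big)V^2 .
\]
If $\varepsilon>0$, then $\eta^2=\alpha'\gamma\mu\lambda$, and so $\varepsilon(1-\lambda)\le\lambda\mu\gamma/\eta^2=\theta<1$. Thus $\phi$ is negative definite on this line in both cases. Maximizing over $V$ gives (iii), and Proposition~\ref{prop:cert} applies.
\end{pf}

\section{Achieving the Strong Converse Prefactor}\label{sec:ach}

\subsection{From strategies to codes}

A \emph{strategy} is a randomized rule that selects $X_k\in\mc X_*$ from the past inputs and outputs. Let $\PP$ be the law obtained by running it over the tilted channel $\tau$. The next lemma does not need regularity.

\begin{lemma}\label{lem:random}
Fix $K>0$. For every strategy and every real function $s=s(y^n)$, there is a code with output feedback and $M_n$ messages whose success probability is at least
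\[
\frac{e^{-2K}}8\,e^{-nE}\sum_{y^n}e^{\beta s}\min\big\{\sigma^n(y^n),\ e^{-s}\,\PP(Y^n=y^n,|S_n-s|\le K)\big\}.
\]
If the strategy ignores the outputs, the code needs no feedback.
\end{lemma}

\begin{pf}
Give each message an independent copy of the strategy's random seed, and decode by maximum likelihood. The success probability is $M_n^{-1}\sum_{y^n}\max_jW^n(y^n|x_j^n)$, where $x^n_j$ is the input that message $j$ produces along $y^n$.

For fixed $y^n$, these inputs are independent and identically distributed. Since $\tau^n=e^{nR+S_n}\sigma^n$, each satisfies $|S_n-s|\le K$ with probability at least
\[
p_0=e^{-nR-s-K}\,\PP(Y^n=y^n,|S_n-s|\le K)/\sigma^n(y^n).
\]
At least one of them does so with probability at least $\frac12\min\{1,M_np_0\}$. For such an input, Eq.~\eqref{eq:tilt} gives $W^n\ge e^{-nE+nR+\beta s-K}\sigma^n(y^n)$. Sum over $y^n$, and fix seeds that do at least as well as the average.
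\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:segment}]
The upper bound follows from Lemma~\ref{lem:meta}. For the lower bound, draw $X_k$ from $p_-$ if $S_{k-1}>0$, and from $p_+$ otherwise. Then $Y^n$ has law $\sigma^n$ under $\PP$. The process $S_k$ has bounded increments and a drift toward zero that is bounded away from zero. For small $\epsilon>0$ there are thus $c,c'>0$ with $\EE_\PP e^{\epsilon|S_k|}\le(1-c)\EE_\PP e^{\epsilon|S_{k-1}|}+c'$. Hence $\PP(|S_n|\le K)\ge1/2$ for a constant $K$. Apply Lemma~\ref{lem:random} with $s=0$.
\end{pf}

From now on $W$ is regular and $R=R_\alpha$. A short final block of independent inputs relaxes the accuracy with which $S$ must be steered.

\begin{lemma}\label{lem:suffix}
Let $n=N+\ell$, with $\ell$ sufficiently large. Suppose that a strategy for $N$ uses, a set $\mc G\subseteq\mc Y^N$ and a positive function $\hat P$ satisfy, for every $y^N\in\mc G$,
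\begin{equation}\label{eq:suffix}
\Big|\log\frac{\hat P(y^N)}{\sigma^N(y^N)}\Big|\le\sqrt\ell,\qquad\PP\big(Y^N=y^N,|S_N|\le\sqrt\ell\big)\ge\tfrac12\hat P(y^N).
\end{equation}
Then some code has success probability at least $c\,\ell^{-\beta/2}e^{-nE}\sum_{\mc G}\hat P^\beta(\sigma^N)^\theta$, where $c>0$ depends only on $W$ and $\alpha$.
\end{lemma}

\begin{pf}
Draw the last $\ell$ inputs independently from $p$. With probability at least $1/2$, their output $y'$ has type within $O(\ell^{-1/2})$ of $\sigma$. Given such a $y'$, the variable $S_n-S_N$ is a sum of independent bounded terms, with mean $O(\sqrt\ell)$ and variance $(v+o(1))\ell$. By the Berry--Esseen theorem, there is a constant $K$ such that every interval of length $2K$ centered in $[-3\sqrt\ell,3\sqrt\ell]$ has conditional probability at least $\ell^{-1/2}$.

For $y^n=(y^N,y')$ with $y^N\in\mc G$, put $s=\log(\hat P/\sigma^N)-\frac12\log\ell$. Then
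\[
\PP(Y^n=y^n,|S_n-s|\le K)\ge\tfrac12e^s\sigma^n(y^n),
\]
and Lemma~\ref{lem:random} gives the claim.
\end{pf}

Taking $N=0$ proves the lower bound in Eq.~\eqref{eq:nofb}. It also proves the lower bound in Eq.~\eqref{eq:fb} when $\gamma=0$. It remains to treat $\gamma>0$.

\subsection{The strategy}

Fix $\mu>w$, and set $\Gamma=\Gamma(\mu)$ and $s_0=\mu^2-w^2$. Let
\[
\ell=t_*^2,\qquad N=n-\ell,\qquad t_k=N-k+t_*,\qquad k_1=\Big\lfloor\frac{Ns_0}{v+s_0}\Big\rfloor .
\]
The strategy maintains two public variables $V_k$ and $\Sigma_k$, which are functions of $y^k$. They start at $V_0=0$ and $\Sigma_0=t_*$. It also maintains the private variable
\[
T_k=T_0+S_k-V_k,
\]
where $T_0$ is a centered Gaussian of variance $t_*$, included in the random seed. The aim is that, given $y^k$, the variable $T_k$ should be nearly Gaussian with mean zero and variance $\Sigma_k$.

Call $y^k$ \emph{admissible} if, for every $j\le k$,
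\begin{equation}\label{eq:adm}
\begin{cases}
\Sigma_j\ge(t_*+vj)/2&\text{when }j<k_1,\\
|V_j|\le L\sqrt{t_j}\ \text{ and }\ |\Sigma_j-s_0t_j|\le L^2\sqrt{t_j}&\text{when }j\ge k_1.
\end{cases}
\end{equation}
At use $k$ we define three mean-zero functions $e_k,f_k,q_k$ on $\mc Y$. They are zero if $k\le k_1$ or if $y^{k-1}$ is not admissible. Otherwise, with $\xi_{k-1}=V_{k-1}/t_{k-1}$ and $\mu_k=(w^2+\Sigma_{k-1}/t_{k-1})^{1/2}$, they are
\begin{equation}\label{eq:efq}
e_k=-\frac{\xi_{k-1}}{\Gamma}\Big(\alpha'+\frac{\alpha\mu}\gamma\Big)g,\qquad
f_k=\Big(1-\frac{\mu_k}\gamma\Big)g+h-\bar\imath,\qquad
q_k=-\frac{\xi_{k-1}}\Gamma(\alpha'g+h).
\end{equation}
Both $e_k$ and $f_k$ belong to $\mc U$. By (R1), there are unique vectors $\bar p$ and $u$ on $\mc X_*$ such that
\[
\sum_x\bar p_x\tau_x=\sigma(1+e_k)=:\hat P_k,\qquad\sum_xu_x\tau_x=\sigma f_k .
\]
If $y^{k-1}$ is admissible and $|T_{k-1}|\le2L\sqrt{\Sigma_{k-1}}$, the strategy draws $X_k$ from
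\begin{equation}\label{eq:control}
\bar p+\frac{T_{k-1}}{\Sigma_{k-1}}\,u .
\end{equation}
Otherwise it draws from $p$. The vector~\eqref{eq:control} sums to one and is within $\tO(t_*^{-1/2})$ of $p$. By (R2), it is a probability distribution for large $n$. Its first term carries the visible steering and its second term the hidden steering.

The public updates are $V_k=V_{k-1}+m_k(y_k)$ and $\Sigma_k=\Sigma_{k-1}+v_k(y_k)$, where
\begin{gather}
m_k(y)=\sum_x\frac{\tau_x(y)}{\hat P_k(y)}\big[\bar p_x(i(x,y)-R)+u_x\big],\qquad\delta(x,y)=i(x,y)-R-m_k(y),\label{eq:mk}\\
v_k(y)=\sum_x\frac{\tau_x(y)}{\hat P_k(y)}\big[\bar p_x\delta(x,y)^2+2u_x\delta(x,y)\big].\label{eq:vk}
\end{gather}
These functions are uniformly bounded, and $T_k=T_{k-1}+\delta(X_k,Y_k)$. Let $\hat P$ and $Q$ be the distributions on $\mc Y^N$ with successive conditional laws $\hat P_k$ and $Q_k=\sigma(1+q_k)$. The distribution $Q$ is used only in the analysis.

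\subsection{Analysis of the strategy}

\begin{lemma}\label{lem:public}
The set $\mc A$ of admissible sequences $y^N$ satisfies
\[
\sum_{\mc A}\hat P^\beta(\sigma^N)^\theta\ge n^{-\kappa(\mu)-o(1)}.
\]
\end{lemma}

\begin{pf}
We work under $Q$. Consider a use $k>k_1$ with admissible past, and write $t=t_{k-1}$ and $\xi=\xi_{k-1}$. Then $e_k,q_k=O(L/\sqrt t)$ and $\mu_k=\mu+\tO(t^{-1/2})$. Consequently
\[
m_k=m+\tO(t^{-1/2}),\qquad m:=(1-\mu/\gamma)g+h,\qquad\|m\|^2=\eta^2+(\mu-\gamma)^2 .
\]
By Eqs.~\eqref{eq:g} and~\eqref{eq:mk}, the mean of $m_k$ under $\hat P_k$ is exactly $\langle e_k,g\rangle$. Also $q_k-e_k=-(\xi/\Gamma)(h-\alpha\mu g/\gamma)$. It follows that
\begin{align}
\EE_{Q_k}m_k&=\langle e_k,g\rangle+\langle q_k-e_k,m_k\rangle\nonumber\\
&=-\frac\xi\Gamma\big[\alpha'\gamma^2+\alpha\mu\gamma+\eta^2-\alpha\mu(\gamma-\mu)\big]+\tO(1/t)=-\xi+\tO(1/t).\label{eq:driftV}
\end{align}

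To find the drift of $\Sigma$, first replace $e_k$ by zero in Eqs.~\eqref{eq:mk} and~\eqref{eq:vk}. Then $\delta=\nu+(\mu_k/\gamma)g$ and $\EE[\delta|Y]=-f_k$. By Eq.~\eqref{eq:orth}, the mean of $v_k$ under $\sigma$ becomes
\[
\EE\delta^2+2\frac{\mu_k}\gamma\langle f_k,g\rangle=\EE\Big[\delta^2-2\frac{\mu_k}\gamma\delta g\Big]=w^2-\mu_k^2 .
\]
Restoring $e_k$ and passing to $Q_k$ gives
\begin{equation}\label{eq:driftS}
\EE_{Q_k}v_k=-\Sigma_{k-1}/t+O(L/\sqrt t).
\end{equation}

The increments of $\xi_k=V_k/t_k$ and of $\Sigma_k/t_k$ are $(m_k+\xi)/(t-1)$ and $(v_k+\Sigma_{k-1}/t)/(t-1)$. Both are $O(1/t)$. By Eqs.~\eqref{eq:driftV} and~\eqref{eq:driftS}, their conditional means are $\tO(t^{-2})$ and $O(Lt^{-3/2})$, respectively.

During the first $k_1$ uses, the outputs are independent, $m_k=\bar\imath$, and $v_k(y)=\operatorname{Var}(i|Y=y)$. Hence $\xi_{k_1}$ is a sum of $k_1$ independent centered terms of size $O(1/n)$. The same is true of $\Sigma_{k_1}/t_{k_1}-s_0$, up to an error $O(t_*/n)$. Moreover, $\Sigma_j\ge t_*+vj-L\sqrt j\ge(t_*+vj)/2$ for all $j<k_1$, except with negligible probability.

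Stop the processes at the first violation of Eq.~\eqref{eq:adm}. Since $\sum_{j\le k}t_j^{-2}=O(1/t_k)$, the martingale parts of $\xi_k$ and $\Sigma_k/t_k$ are at most $L/(2\sqrt{t_k})$ in absolute value, except with negligible probability. Their accumulated drifts are $\tO(1/t_k)$ and $O(L/\sqrt{t_k})$. These bounds exclude a first violation at time $k$. So $Q(\mc A^c)$ is negligible.

The conditional variance of each increment of $\xi_k$ is $(\|m\|^2+o(1))/t^2$. Thus the stopped process satisfies, uniformly in $k\ge k_1$,
\begin{equation}\label{eq:second}
\EE_Q\xi_k^2\le\frac{\|m\|^2+o(1)}{t_k}+O(1/n).
\end{equation}
Let $Z=\log\big(Q/\hat P^\beta(\sigma^N)^\theta\big)$. A use contributes to $Z$ only if $k>k_1$ and its past is admissible. Writing $D$ for the relative entropy, the conditional mean of its contribution is
\[
\beta D(Q_k\|\hat P_k)+\theta D(Q_k\|\sigma)=\frac\beta2\|q_k-e_k\|^2+\frac\theta2\|q_k\|^2+\tO(t^{-3/2})=\frac{\xi^2}{2\Gamma}+\tO(t^{-3/2}).
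\]
By Eq.~\eqref{eq:second}, $\EE_QZ\le(\kappa(\mu)+o(1))L$. Since $|Z|=O(n)$, the same bound holds after conditioning on $\mc A$. Jensen's inequality now gives
\[
\sum_{\mc A}\hat P^\beta(\sigma^N)^\theta\ge Q(\mc A)\exp\big(-\EE_Q[Z|\mc A]\big)\ge n^{-\kappa(\mu)-o(1)} .
\]
\end{pf}

The sum in Lemma~\ref{lem:public} can be polynomially small. An approximation of the output law with error merely $o(1)$ would therefore not suffice. We need the following multiplicative estimate.

\begin{lemma}\label{lem:private}
The set of $y^N\in\mc A$ for which $\PP(Y^N=y^N,|S_N|\le t_*)<\frac12\hat P(y^N)$ has negligible $\hat P$-probability.
\end{lemma}

\begin{pf}
Let $\varphi_\Sigma$ be the centered Gaussian density of variance $\Sigma$. Let $\rho_k(s)$ be the density of $T_k$ on the event $Y^k=y^k$, under $\PP$. Then $\rho_0=\varphi_{\Sigma_0}$ and $\rho_k=\mc K\rho_{k-1}$, where
\[
(\mc K\rho)(s)=\sum_x\tau_x(y_k)\,\pi_k(x\,|\,s-\delta_x)\,\rho(s-\delta_x).
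\]
Here $\delta_x=\delta(x,y_k)$, and $\pi_k(\cdot|s)$ is the input law used when $T_{k-1}=s$. The operator $\mc K$ is positive, and its sum over $y_k$ preserves integrals.

Suppose that $y^{k-1}$ is admissible and $|s|\le L\sqrt{\Sigma_k}$. Write $\Sigma=\Sigma_{k-1}$ and $\varphi=\varphi_\Sigma$. Rule~\eqref{eq:control} applies at every point $s-\delta_x$. Within a bounded distance of $s$, the $j$th derivative of $\varphi$ is $\tO(\Sigma^{-j/2})\varphi(s)$. Using $s\varphi(s)/\Sigma=-\varphi'(s)$ and Taylor's formula, we obtain
\begin{align*}
\frac{(\mc K\varphi)(s)}{\hat P_k(y_k)}
&=\sum_x\frac{\tau_x(y_k)}{\hat P_k(y_k)}\big(\bar p_x\varphi-u_x\varphi'\big)(s-\delta_x)\\
&=\varphi(s)+\tfrac12v_k(y_k)\varphi''(s)+\tO(\Sigma^{-3/2})\varphi(s)
=\big(1+\tO(\Sigma^{-3/2})\big)\varphi_{\Sigma_k}(s).
\end{align*}
The coefficient of $\varphi'$ vanishes by Eq.~\eqref{eq:mk}, and that of $\varphi''$ is given by Eq.~\eqref{eq:vk}. The last step uses $\partial_\Sigma\varphi_\Sigma=\frac12\varphi_\Sigma''$. By admissibility, the relative error is bounded by a deterministic number
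\[
\epsilon_k=\tO\big((t_*+k)^{-3/2}+t_k^{-3/2}\big).
\]
The products $c_k=\prod_{j\le k}(1-\epsilon_j)$ therefore satisfy $c_N\to1$.

Consider the total deficit
\[
\Lambda_k=\sum_{y^k\text{ admissible}}\int\big(c_k\hat P(y^k)\varphi_{\Sigma_k}-\rho_k\big)_+\,ds .
\]
On $|s|\le L\sqrt{\Sigma_k}$, the preceding estimate and positivity bound the integrand by
\[
\mc K\big[(c_{k-1}\hat P(y^{k-1})\varphi_{\Sigma_{k-1}}-\rho_{k-1})_+\big].
\]
Elsewhere it is at most $\hat P(y^k)\varphi_{\Sigma_k}$. Summing over $y^k$ gives $\Lambda_k\le\Lambda_{k-1}+2e^{-L^2/2}$. Since $\Lambda_0=0$, the deficit $\Lambda_N$ is negligible.

The event $|T_0|>L\sqrt{t_*}$ is also negligible. Outside it, if $y^N\in\mc A$ and $|T_N|\le L\sqrt{\Sigma_N}$, then $|S_N|=|T_N-T_0+V_N|\le t_*$ for large $n$. Therefore
\[
\sum_{y^N\in\mc A}\Big(\tfrac34\hat P(y^N)-\PP(Y^N=y^N,|S_N|\le t_*)\Big)_+
\]
is negligible. Each sequence in the statement contributes at least $\hat P(y^N)/4$ to this sum.
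\end{pf}

\begin{pf}[Proof of the lower bound in Eq.~\eqref{eq:fb}]
Remove from $\mc A$ the exceptional set of Lemma~\ref{lem:private}. By H\"older's inequality, this changes $\sum\hat P^\beta(\sigma^N)^\theta$ negligibly. Also remove the sequences with $|\log(\hat P/\sigma^N)|>t_*$. They contribute at most $e^{-\theta t_*}+e^{-\beta t_*}$.

The remaining set satisfies Eq.~\eqref{eq:suffix}, because $\sqrt\ell=t_*$. As $\ell=n^{o(1)}$, Lemmas~\ref{lem:suffix} and~\ref{lem:public} give
\[
P_n^{\leftarrow}\ge n^{-\kappa(\mu)-o(1)}e^{-nE}.
\]
This holds for every $\mu>w$, and $\kappa(\mu)$ is continuous. Theorem~\ref{thm:main} follows.
\end{pf}

\section{Conclusion and Discussion}\label{sec:discussion}

We have found the power of $n$ in the optimal feedback-assisted success probability of regular classical and controlled Pauli channels. It marks a limit on the equivalence between entanglement and quantum feedback established in~\cite{LiYao,CMW}. The exponents agree, but for almost every classical channel and order the success probabilities differ by the unbounded factor $n^{1/(2\alpha)-\kappa+o(1)}$. For a regular channel, the feedback converse is tight up to $n^{o(1)}$ exactly when $\eta=0$ and $w\le\gamma$.

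Apart from Proposition~\ref{prop:segment}, we have not treated channels that fail the regularity condition. When several optimal inputs have different variances, the variance control of~\cite{WSA,GPZ} may interact with the drift control used here.

General quantum channels also remain open. Our strategy requires Alice to learn the accumulated information density of her own message. For controlled Pauli channels, one Bell measurement per use supplies this information for all messages at once. In general, the measurements belonging to different messages do not commute. We do not know how much of the gain survives the resulting disturbance.

\appendix[An Auxiliary Lemma]

\begin{lemma}\label{lem:generic}
Fix alphabets of size at least two. For almost every $(W,\alpha)$, the channel $W$ is regular at $\alpha$ and $\gamma>0$.
\end{lemma}

\begin{pf}
We may assume that $W$ has positive entries and distinct rows. By Carath\'eodory's theorem, Eq.~\eqref{eq:kkt} has a solution whose support $\mc I$ indexes linearly independent vectors $\tau_x$. The optimality condition shows that $\sigma$ and $C_\alpha$ are then the minimizer and value of Eq.~\eqref{eq:radius} for the subchannel with inputs $\mc I$.

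Fix $\mc I$, this subchannel and $\alpha$. For a further row, the equation $D_\alpha(W_x\|\sigma)=C_\alpha$ describes a level set of a strictly convex function, which is a null set. By Fubini's theorem, $\mc X_*=\mc I$ almost everywhere. This gives (R1) and (R2). Since $C_\alpha>0$, we have $|\mc I|\ge2$. The rows $\tau_x$, $x\in\mc I$, are positive and distinct, so (R3) holds too.

Now fix $\mc I$ and two of its letters, say $1$ and $2$. Consider the pairs of a positive channel on $\mc I$ and an order for which regularity holds with $\mc X_*=\mc I$. For such a pair, $p$ is an interior stationary point on the simplex of $\sum_y(\sum_xp(x)W_x(y)^\alpha)^{1/\alpha}$. The Hessian is negative definite by (R1), and $\sigma(y)$ is proportional to the summand. By the implicit function theorem, these pairs form an open set on which $p$, $\sigma$ and $\tau$ are real analytic. It suffices to prove that $r_1-r_2$ does not vanish on any nonempty open subset.

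Suppose that it does, and choose a point of that subset with rational $\alpha$. Since $W_1\neq\sigma$, the ratio $\tau_1/W_1$ is not constant. We can thus move the row $W_1$ along a line in the simplex, keeping the other rows fixed, so that at the chosen point
\begin{equation}\label{eq:nonzero}
\sum_y\tau_1(y)\frac{W_1'(y)}{W_1(y)}\ne0 .
\end{equation}
Primes denote derivatives along the line. The entries of $\sigma$ and $\tau$ are analytic and semialgebraic in its parameter. Hence they extend to meromorphic functions on a common compact Riemann surface.

The identity $r_1=r_2$ has the form $\sum_jF_j\log G_j=0$. Here $(F_j)$ lists the functions $\tau_1(y)$ and $-\tau_2(y)$, and $(G_j)$ lists $\tau_1(y)/\sigma(y)$ and $\tau_2(y)/\sigma(y)$. Continuing this identity around a point $P$ of the surface gives $\sum_jF_j\operatorname{ord}_P(G_j)\equiv0$.

If an integer vector $(n_j)$ is orthogonal to all the vectors $(\operatorname{ord}_PG_j)_j$, then $\prod_jG_j^{n_j}$ has no zeros or poles and is constant. It follows that $(G_j'/G_j)_j$ lies in the span of these order vectors. Hence $\sum_jF_jG_j'/G_j=0$. Since the rows of $\tau$ are normalized, this says that
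\[
\sum_y\big(\tau_1(y)-\tau_2(y)\big)\frac{\sigma'(y)}{\sigma(y)}=0 .
\]
On the other hand, differentiating $D_\alpha(W_1\|\sigma)=D_\alpha(W_2\|\sigma)$ shows that this sum is $\alpha'$ times the sum in Eq.~\eqref{eq:nonzero}. This is a contradiction.
\end{pf}

\end{document}
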